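# An Interleave Lower Bound for Online Junction Tree Architectures

Claude

*Autonomous unpublished manuscript*

## Abstract

Pasteris's junction tree architecture can be polynomially faster than Hugin propagation because it treats all the children of a vertex as one batch. We determine how much of this gain survives online, when a vertex of $n$ binary variables must output each marginal before it sees later messages. We prove a lower bound for every schedule of messages, valid for all deterministic algorithms in exact real arithmetic, with branching and free preprocessing.

Suppose that the vertex holds a factor on all its variables. The bound is then tight up to an absolute constant on every schedule that serves the children one at a time. It is attained by a binary join tree that neither subtracts nor divides. On an arbitrary schedule of length $\ell$, it is attained up to a factor $O(n\log 2\ell)$ by an architecture that does not know the schedule in advance.

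On Pasteris's example with $m$ children, batch propagation costs $O(m^2\log m)$. With random separators, one online pass has expected optimal cost $\Theta(m^3/\log\log m)$ in random order. In the best order it costs $m^{2.2938\ldots+o(1)}$ with high probability.

## 1 Introduction

The Hugin [2] and Shafer-Shenoy [3] architectures are slow at large vertices of high degree. Pasteris [1] removes this bottleneck by changing the format of the potentials: division makes products cheap, and subtraction makes marginals cheap. When a vertex holds a factor on all its variables, his running time there is within a logarithmic factor of the size of the input. Any further polynomial improvement must therefore come from widening the setting in which the speed-up applies.

There is one clear way in which that setting is narrower than Hugin's. A Hugin vertex can absorb messages and emit marginals in any order. This is needed when evidence arrives between queries, or when each child replies before the next is served. We show that the speed-up does not extend to such schedules in general, and we measure, schedule by schedule, how much of it remains.

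Our main result concerns a vertex that holds a factor on all its variables and serves its children one at a time. For every sequence of separators, a suitable binary join tree in the sense of Shenoy [4] uses at most 64 times as many operations as the best online algorithm in exact real arithmetic. Subtraction and division, on which the speed-up of [1] rests, then save only a constant factor.

Earlier work compares the operation counts of particular architectures [5], or makes updates logarithmic in the size of the model [7, 8]. We know of no earlier lower bound for inference that is tight on each individual schedule. The closest lower bounds are those for dynamic algebraic problems, due to Reif and Tate [9] and to Frandsen, Hansen and Miltersen [10], and those of Brody and Larsen [11] for non-adaptive data structures. They bound the worst-case time of an operation by showing that the data it needs cannot be compressed. Our bound for a single time interval (Lemma 7) is an argument of that kind. Our worst-case statement (Corollary 4(a)) is close to the matrix-vector bound of [10].

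The new step is Lemma 8, which makes the bounds for nested intervals add up. Summing over a tree is familiar from Wilber [12] and from Pătraşcu and Demaine [13]. The terms in [13] count information written in one interval and read in the next, whereas ours count old information that both intervals need. Addition across scales also occurs in priority encoding [14].

Section 2 fixes notation and Section 3 states the problem and the results. Sections 4 and 5 outline and prove the lower bound. Section 6 gives the matching architectures, Section 7 analyses the example of [1], and Section 8 treats finite precision.

## 2 Definitions

This section collects the notation used below.

### 2.1 Miscellaneous

Throughout, $\Gamma$ is a set of $n\ge1$ binary variables, and $\mathcal P(X)$ is the power set of $X$. Logarithms have base 2 and $H$ is the binary entropy function. For an integer $t\ge1$, $2^{\nu(t)}$ is the largest power of two dividing $t$.

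### 2.2 Potentials

A *table* on $X\subseteq\Gamma$ is a function $\mathcal P(X)\to\mathbb R$, and $X$ is its *scope*. A *potential* is a table with positive entries. A table $\Phi$ on $X$ is extended to larger scopes by $Z\mapsto\Phi(Z\cap X)$, and products are taken pointwise after extension. For a table $\Psi$ on $X$ and a set $Y\subseteq X$, the *marginal* $\Psi^{\downarrow Y}$ is given by
$$\Psi^{\downarrow Y}(A):=\sum_{Z\subseteq X:\;Z\cap Y=A}\Psi(Z).$$

For tables on $\Gamma$ we write $\langle f,g\rangle:=\sum_{Z\subseteq\Gamma}f(Z)g(Z)$. Let $e_S(Z)$ be 1 if $S\subseteq Z$ and 0 otherwise. The tables $e_S$ are linearly independent and satisfy $e_Se_{S'}=e_{S\cup S'}$. For $K\subseteq\mathcal P(\Gamma)$, let $V(K)$ be the span of $\{e_S:S\in K\}$. Thus $V(\mathcal P(X))$ is the space of tables on $X$.

### 2.3 Formats

Let $\Psi$ be a potential on $X$. Its *standard format* (SF) is $\Psi$ itself. Its *inclusion-exclusion format* (IEF) [6] is $\Psi^*(S):=\sum_{Z\supseteq S}\Psi(Z)$. Its *fast product format* (FPF) is the unique potential $\Psi'$ with $\Psi(Z)=\prod_{S\subseteq Z}\Psi'(S)$. This is the format of [1], up to inverting some entries. We use three standard facts, which also underlie [1].

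- **(F1)** Conversion between formats takes $O(|X|2^{|X|})$ operations, by the fast zeta and Möbius transforms.
- **(F2)** The IEF of $\Psi^{\downarrow Y}$ is the restriction of $\Psi^*$ to $\mathcal P(Y)$.
- **(F3)** If $\Phi_i$ has scope $\Delta_i$, the FPF of $\prod_i\Phi_i$ at $S$ is $\prod_{i:\,S\subseteq\Delta_i}\Phi_i'(S)$.

### 2.4 Schedules

A *schedule* is a sequence of $\ell$ steps. Step $t$ is either $\mathrm{absorb}(\Delta_t)$ or $\mathrm{emit}(\Delta_t)$, where $\Delta_t\subseteq\Gamma$. For a set $I$ of steps, $U(I)$ is the union of the scopes of its absorb steps. For an interval $I$ of steps, put
$$K(I):=\bigcup_{\text{emit steps }j\in I}\mathcal P\big(\Delta_j\cup U(\{i\in I:i<j\})\big).$$

A *sweep* with separators $D_1,\dots,D_m$ is a schedule made of $m$ *rounds*. Round $t$ is one of the following:

- an *exchange*: $\mathrm{emit}(D_t)$ followed by $\mathrm{absorb}(D_t)$;
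- an *observation*: $\mathrm{absorb}(D_t)$ followed by $\mathrm{emit}(\emptyset)$.

Separators may repeat. If an interval $I$ consists of whole rounds, its last emit step shows that
$$K(I)=\mathcal P(U(I)).\tag{1}$$

### 2.5 Trees

A *schedule tree* $T$ is a full binary tree whose nodes are intervals of steps. The root is the whole schedule. Each internal node $I$ is split into an earlier part $I_L$ and a later part $I_R$. We write $T^\bullet$ for the leaves and $T^\circ$ for the internal nodes.

Given $\zeta\subseteq\mathcal P(\Gamma)$, put $K_\zeta(I):=K(I)\cap\zeta$. The *interleave bound* is
$$B_\zeta(T):=|K_\zeta(\mathrm{root})|+\sum_{I\in T^\circ}|K_\zeta(I_L)\cap K_\zeta(I_R)|.$$
We omit the subscript when $\zeta=\mathcal P(\Gamma)$.

The family $K_\zeta(I)$ contains both $K_\zeta(I_L)$ and $K_\zeta(I_R)$. Let $N_\zeta(I)$ count its members that lie in neither. Then
$$|K_\zeta(I)|+|K_\zeta(I_L)\cap K_\zeta(I_R)|=|K_\zeta(I_L)|+|K_\zeta(I_R)|+N_\zeta(I),$$
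and summing over $T^\circ$ gives
$$B_\zeta(T)=\sum_{I\in T^\bullet}|K_\zeta(I)|+\sum_{I\in T^\circ}N_\zeta(I).\tag{2}$$

A *round tree* of a sweep $\sigma$ is a schedule tree whose leaves are the rounds. Labelling each node $I$ by $U(I)$ makes it a binary join tree. Its total table size is
$$C(T):=\sum_{I\in T}2^{|U(I)|},$$
and $C(\sigma)$ is the minimum of $C(T)$ over all round trees.

## 3 The Problem and Results

We now specify the online problem and the algorithms allowed, and state the bounds.

**The problem.** The vertex $\Gamma$ holds *initial factors* $\Theta_1,\dots,\Theta_k$, which are arbitrary potentials on given scopes $\Lambda_1,\dots,\Lambda_k$. Let $\Psi_0$ be their product, extended to $\Gamma$, and let $\zeta:=\bigcup_i\mathcal P(\Lambda_i)$. The vertex is *full* if some $\Lambda_i$ equals $\Gamma$. A schedule $\sigma$ is executed as follows.

- At an absorb step $t$, the algorithm receives the entries of an arbitrary potential $\Phi_t$ on $\Delta_t$, and $\Psi_t:=\Psi_{t-1}\Phi_t$.
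- At an emit step $t$, we set $\Psi_t:=\Psi_{t-1}$. The algorithm must output $\Psi_t^{\downarrow\Delta_t}$ before it receives any later potential.

The algorithm need not store $\Psi_t$. Operation 2 of [1] corresponds to a schedule in which all absorb steps precede all emit steps. An exchange is a Hugin visit to a child: the vertex sends a marginal and multiplies in the ratio that comes back. An observation enters evidence and asks for a single number, the likelihood of the evidence so far.

**The algorithms.** An algorithm holds real *values* in an unlimited memory. An *operation* does one of four things:

- receives one input entry;
- outputs one value;
- tests the sign of one value;
- creates a value by applying a continuously differentiable function, with open domain, to at most two existing values.

The last case includes real constants, $+,-,\times,\div$, exponentials and logarithms. The choice of the next operation may depend on the whole schedule and on the outcomes of earlier tests. Before step 1 the algorithm may preprocess the initial factors, using any bounded number of operations, free of charge.

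The *cost* is the worst-case number of operations from step 1 onwards. Index calculations are not counted. For given initial scopes, $\mathrm{opt}(\sigma)$ is the least cost of a correct algorithm.

**Theorem 1.** *For every schedule $\sigma$ and every schedule tree $T$,*
$$\mathrm{opt}(\sigma)\ge\tfrac12B_\zeta(T).$$
*In particular, for any disjoint intervals $I_1,\dots,I_r$,*
$$\mathrm{opt}(\sigma)\ge\tfrac12\sum_i|K_\zeta(I_i)|.\tag{3}$$

**Theorem 2.** *For every sweep $\sigma$ at a full vertex,*
$$\tfrac1{16}C(\sigma)\le\mathrm{opt}(\sigma)\le4C(\sigma).$$
*The upper bound is achieved by an algorithm whose only arithmetic is addition and multiplication.*

**Theorem 3.** *There is an architecture that learns each step only when it is reached and, at a full vertex, has cost $O(n\log 2\ell)\cdot\mathrm{opt}(\sigma)$ on every schedule $\sigma$ of length $\ell$.*

Both upper bounds need only $O(n2^n)$ preprocessing once $\Psi_0$ has been formed.

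We illustrate the results on the example of [1]. The root is full, has $n=2\log m$ variables, and has $m$ children with distinct separators of size $n/2$. There Shafer-Shenoy propagation takes time $\Omega(m^4)$, Hugin propagation takes $\Theta(m^3)$, and the architecture of [1] takes $O(m^2\log m)$.

**Corollary 4.** *Consider a sweep that serves each child of this example once, and let $m\to\infty$ through powers of two. Let $p=0.7729\ldots$ be the solution of $H(p)=p$ in $(\frac12,1)$, and let $\alpha:=1+1/p=2.2938\ldots$*

- *(a) For some separators and some order, $\mathrm{opt}=\Theta(m^3)$.*
- *(b) For a uniformly random sequence of distinct separators, $\mathbb E\,\mathrm{opt}=\Theta(m^3/\log\log m)$.*
- *(c) Every set of separators has an order with $\mathrm{opt}\le m^{\alpha+o(1)}$. For a uniformly random set, with probability $1-o(1)$, every order has $\mathrm{opt}\ge m^{\alpha-o(1)}$.*
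- *(d) Suppose that, in (b), the root is not full but holds one initial factor on each separator. Then $\mathbb E\,\mathrm{opt}=\Omega(m^{2.83})$.*

These lower bounds depend on the online requirement. They do not apply to an algorithm that is given all the potentials in advance, or that knows the rule by which the children reply.

## 4 Overview of the Lower Bound

This section describes the proof of Theorem 1 informally.

During an interval $I$, the algorithm cannot know in advance which potentials will arrive. The old values that it uses must therefore suffice for all of them. At a full vertex, this means that they determine the IEF of the current potential on $K(I)$. We make this precise with gradients, and obtain (3).

The bound (3) is too weak for Theorem 2. Take $\Gamma=\{1,\dots,n\}$ and a sweep of $2^n$ rounds with $D_t=\{\min(n,\nu(t)+1)\}$. An interval that meets $s$ rounds involves at most $\lceil\log s\rceil+1$ variables, so $|K(I)|\le4s$. Hence (3) gives only $O(2^n)$.

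Now consider the perfectly balanced round tree of this sweep. The two children of a node with $2^i$ rounds share the variables $1,\dots,i-1$. Each of the $n$ levels therefore contributes at least $2^{n-1}$ to $B(T)$, and Theorem 1 gives $\mathrm{opt}\ge n2^n/4$.

The levels add up because information needed in both halves of an interval is read twice, but helps the whole interval only once. The difficulty is that the two halves do not need literally the same information, since the potential changes between them. However, values created before the interval do not depend on that change. A rank inequality involving them therefore remains true when we replace the change by the identity.

## 5 Details of the Lower Bound

Fix a schedule and a correct algorithm of finite cost. An *input* lists the entries of all the initial factors and all the absorbed potentials.

### 5.1 Removing the Tests

**Lemma 5.** *There is a nonempty open box $\Omega$ of inputs on which the algorithm performs one fixed sequence of operations. On $\Omega$, each value is a continuously differentiable function of the input entries received up to its creation.*

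*Proof.* Start from any open box of positive inputs and follow the algorithm. At a test, the tested value is continuous on the current box. Either it vanishes on the whole box, or it has a constant nonzero sign on a smaller open box, to which we pass. The number of operations is bounded, so this process ends. The second claim follows by induction on the operations. ∎

From now on, *gradient* means the gradient with respect to the entries of the initial factors only. For a table $f$ on $\Gamma$, let $G(f)$ be the gradient of $\langle f,\Psi_0\rangle$ with $f$ held fixed. The map $G$ is linear and depends only on the initial factors.

**Lemma 6.** *For every potential $P$ on $\Gamma$, the map $f\mapsto G(Pf)$ is injective on $V(\zeta)$.*

*Proof.* Let $\mathbf 1_{i,A}(Z)$ indicate that $Z\cap\Lambda_i=A$. The coordinate of $G(Pf)$ belonging to the entry $\Theta_i(A)$ is
$$\langle Pf\Psi_0,\mathbf 1_{i,A}\rangle/\Theta_i(A).$$
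The tables $\mathbf 1_{i,A}$ span $V(\zeta)$. If $f\in V(\zeta)$ and $G(Pf)=0$, it follows that $\langle Pf\Psi_0,f\rangle=0$. Since $P\Psi_0$ is positive, $f=0$. ∎

### 5.2 One Interval

An operation *uses* the values that it tests, outputs or takes as arguments. For an interval $I$, define:

- $R(I)$, the set of values created before $I$ and used during $I$;
- $L(I)$, the span of their gradients at a given point of $\Omega$;
- $P_I$, the product of the potentials absorbed before $I$.

The set $R(I)$ may include initial entries and values created in preprocessing.

**Lemma 7.** *At every point of $\Omega$, $G\big(P_I\,V(K(I))\big)\subseteq L(I)$.*

*Proof.* Fix all inputs received before $I$. This fixes $G$, $P_I$ and $L(I)$. Let the potentials absorbed in $I$ vary within $\Omega$. Their entries have gradient zero, as do constants. By the chain rule and induction, every value created or output during $I$ has its gradient in $L(I)$.

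Let $j\in I$ be an emit step and let $S_0\subseteq\Delta_j$. The outputs of step $j$ at the sets containing $S_0$ sum to $\langle P_Ie_{S_0}\prod_i\Phi_i,\Psi_0\rangle$. Here $i$ ranges over the absorb steps of $I$ before $j$. Hence
$$G\Big(P_I\,e_{S_0}\prod_i\Phi_i\Big)\in L(I).$$
The left side is polynomial in the entries of the $\Phi_i$, and it lies in the fixed subspace $L(I)$ on an open set. It therefore does so for all real tables $\Phi_i$.

Take $\Phi_i=e_{S_i}$ with $S_i\subseteq\Delta_i$. This gives $G(P_Ie_S)\in L(I)$ for $S=S_0\cup\bigcup_iS_i$. Every member of $K(I)$ has this form. ∎

### 5.3 Two Adjacent Intervals

Choose a point $\omega\in\Omega$ that maximises $\sum_I\dim L(I)$, where the sum is over all intervals. Each summand is the rank of a continuous matrix, so near $\omega$ it is at least its value at $\omega$. By maximality, every summand is constant near $\omega$. Write $d(I)$ for this constant.

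**Lemma 8.** *If an interval $I$ is split into an earlier part $I_L$ and a later part $I_R$, then*
$$d(I)+|K_\zeta(I_L)\cap K_\zeta(I_R)|\le d(I_L)+d(I_R).$$

*Proof.* Put $K:=K_\zeta(I_L)\cap K_\zeta(I_R)$. Let $W$ be the span of the gradients of the values created before $I$ and used during $I_R$. Then
$$L(I)=L(I_L)+W\qquad\text{and}\qquad W\subseteq L(I_R).$$

Starting at $\omega$, vary only the potentials absorbed in $I_L$, and let $Q$ be their product. This does not change $W$, $G$ or $P_I$, and we have $P_{I_R}=P_IQ$. Lemma 7, applied to $I_R$, shows that near $\omega$
$$\dim\big(W+G(P_I\,Q\,V(K))\big)\le d(I_R).\tag{4}$$

The space in (4) is spanned by a fixed basis of $W$ together with the vectors $G(P_IQe_S)$ for $S\in K$. These vectors are polynomial in the entries being varied. The minors of order $d(I_R)+1$ of the matrix they form vanish on an open set, so they vanish identically. Thus (4) holds for all choices of those entries, including choices outside $\Omega$.

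Set all these entries to 1, so that $Q=1$. With $X:=G(P_IV(K))$ we obtain
$$\dim(W+X)\le d(I_R).$$
Both $W$ and $X$ are determined by the inputs received before $I$, so this inequality holds at $\omega$.

Since $P_{I_L}=P_I$, Lemma 7 gives $X\subseteq L(I_L)$. So $L(I)$ is the sum of the spaces $L(I_L)$ and $W+X$, and both of them contain $X$. Therefore
$$d(I)\le d(I_L)+d(I_R)-\dim X.$$
Finally, $\dim X=|K|$ by Lemma 6. ∎

### 5.4 Summing over the Tree

*Proof of Theorem 1.* Summing Lemma 8 over the internal nodes of $T$ gives
$$d(\mathrm{root})+\sum_{I\in T^\circ}|K_\zeta(I_L)\cap K_\zeta(I_R)|\le\sum_{I\in T^\bullet}d(I).$$
Lemmas 6 and 7 give $d(\mathrm{root})\ge|K_\zeta(\mathrm{root})|$, so the left side is at least $B_\zeta(T)$. On the right, $d(I)\le|R(I)|$, which is at most twice the number of operations during $I$. The leaves are disjoint, so the right side is at most twice the cost.

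For (3), take any schedule tree that has $I_1,\dots,I_r$ among its leaves and apply (2). ∎

## 6 Matching Architectures

This section proves Theorems 2 and 3. The vertex is assumed to be full.

### 6.1 Running a Sweep

The following is depth-first propagation on a binary join tree [4].

**Algorithm 9.** Fix a round tree $T$. The procedure $\mathrm{Run}(I,M)$ is given the marginal $M$ on $U(I)$ of the potential current at the start of $I$. It executes $I$ and returns the product of the potentials absorbed in $I$.

1. If $I$ is an exchange, output $M$, receive $\Phi$ and return $\Phi$.
2. If $I$ is an observation, receive $\Phi$, output $(M\Phi)^{\downarrow\emptyset}$ and return $\Phi$.
3. If $I$ is an internal node:
   - (a) set $Q_L\leftarrow\mathrm{Run}(I_L,M^{\downarrow U(I_L)})$;
   - (b) set $Q_R\leftarrow\mathrm{Run}(I_R,(MQ_L)^{\downarrow U(I_R)})$;
   - (c) return $Q_LQ_R$.

The marginal for the root is computed during preprocessing.

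The scope of $Q_L$ lies in $U(I)$, so multiplication by $Q_L$ commutes with marginalisation onto $U(I)$. Correctness follows by induction. Node $I$ takes at most $4\cdot2^{|U(I)|}$ operations, including input and output. Hence $\mathrm{opt}(\sigma)\le4C(\sigma)$.

### 6.2 Choosing the Tree

We now build a single tree on which the upper and lower bounds meet.

**Algorithm 10.** Maintain a partition of the sweep into consecutive *blocks*, each carrying a tree. Initially the blocks are the rounds. For $j=0,1,\dots,n$ perform the following stage.

1. Scan the blocks from left to right and group them into *runs*. A run starts with the next unassigned block. It takes in the following blocks for as long as its total interval $I$ satisfies $|U(I)|\le j$.
2. Within each run, join the first block to the second, the third to the fourth, and so on. Call the nodes so created *primary*.
3. Join the resulting pieces of each run into one tree, in any way that preserves their order. The run becomes a block.

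After stage $n$ one block remains. Output its tree.

**Lemma 11.** *The tree $T$ output by Algorithm 10 satisfies $C(T)\le8B(T)$.*

*Proof.* Before stage $j$, the following hold:

- (i) any two adjacent blocks together have $|U|\ge j$;
- (ii) any block of more than one round has $|U|\le j-1$.

Both are trivial for $j=0$, and the rule for forming runs carries them from each stage to the next. It follows that every node created in stage $j$ has $|U|=j$ exactly.

A run of $r$ blocks creates $r-1\le2\lfloor r/2\rfloor$ nodes, of which $\lfloor r/2\rfloor$ are primary. Writing $C^\bullet:=\sum_{I\in T^\bullet}2^{|U(I)|}$, we get
$$C(T)\le C^\bullet+2\sum_{I\text{ primary}}2^{|U(I)|}.$$

Let $I$ be a primary node of stage $j$. There are two cases.

- Some child of $I$ has $|U|=j$. By (ii) that child is a leaf, and we charge $2^j$ to it. Each leaf is charged at most once.
- Both children have $|U|<j$. Choose $u\in U(I)\setminus U(I_L)$ and $v\in U(I)\setminus U(I_R)$, possibly equal. By (1), every subset of $U(I)$ containing $u$ and $v$ is counted by $N(I)$. Hence $2^j\le4N(I)$.

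Combining the cases, and using (1) and (2),
$$C(T)\le3C^\bullet+8\sum_{I\in T^\circ}N(I)\le8B(T).\qquad∎$$

*Proof of Theorem 2.* The upper bound was shown in Section 6.1. For the tree of Lemma 11, Theorem 1 gives
$$\mathrm{opt}(\sigma)\ge B(T)/2\ge C(T)/16\ge C(\sigma)/16.\qquad∎$$

In particular, Algorithm 9 on this tree costs at most $64\cdot\mathrm{opt}(\sigma)$.

### 6.3 Arbitrary Schedules

For general schedules we use the formats of [1]. We keep partially evaluated IEFs at times arranged as in a Fenwick tree [15], and fill in their entries on demand.

For $t\ge1$, put $t^-:=t-2^{\nu(t)}$ and $I_t:=\{t^-+1,\dots,t\}$. Let $U_t:=U(I_t)$, and let $Q_t$ be the product of the potentials absorbed in $I_t$. Then $Q_t$ has scope $U_t$, and $\Psi_t=\Psi_{t^-}Q_t$.

**Algorithm 12.** Store $\Psi_0^*$ during preprocessing. At an absorb step, convert the received potential to FPF and store it. At an emit step $j$, call $\mathrm{Get}(j-1,S)$ for every $S\subseteq\Delta_j$, convert the result from IEF to SF, and output it.

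The procedure $\mathrm{Get}(t,S)$ returns $\Psi_t^*(S)$ as follows.

1. If $\Psi_t^*(S)$ is stored, return it.
2. If $Q_t$ has not been computed, compute its FPF by (F3) and convert it to SF.
3. Put $A\leftarrow S\setminus U_t$. For every $Y\subseteq U_t$, set $g(Y)\leftarrow\mathrm{Get}(t^-,A\cup Y)$.
4. Regard $g$ as an IEF on $U_t$. Convert it to SF, multiply by $Q_t$, and convert back. For each $Y$, store the entry at $Y$ as $\Psi_t^*(A\cup Y)$. Return $\Psi_t^*(S)$.

*Proof of Theorem 3.* We first check correctness. For a potential $\Psi$ on $\Gamma$ and a set $A\subseteq\Gamma\setminus U_t$, define a potential on $U_t$ by
$$\Psi[A](Y):=\sum_{Z\supseteq A:\;Z\cap U_t=Y}\Psi(Z).$$
Its IEF at $Y$ is $\Psi^*(A\cup Y)$, and $(\Psi Q_t)[A]=\Psi[A]\,Q_t$. So Get is correct by induction on $t$, and the outputs are correct by (F2).

To bound the cost, let
$$J_t:=\{t^-+1,\dots,t+2^{\nu(t)}\}\cap\{1,\dots,\ell\}.$$
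Suppose that $\mathrm{Get}(t,S)$, with $t\ge1$, is called during emit step $j$. Then $t$ is obtained from $j-1$ by clearing zero or more of its lowest binary digits. Thus $t<j\le t+2^{\nu(t)}$, and so $j\in J_t$.

Induction along the recursion shows that
$$S\subseteq\Delta_j\cup U(\{t+1,\dots,j-1\}).$$
Each set $A\cup Y$ stored in step 4 is therefore contained in $\Delta_j\cup U(\{t^-+1,\dots,j-1\})$. Hence it belongs to $K(J_t)$.

For fixed $t$, no entry is stored twice. By (F1), steps 3 and 4 cost $O(n)$ per stored entry, excluding the work inside recursive calls. Step 2 is performed at most once, and its conversion can be charged to the first $2^{|U_t|}$ entries stored. The total work belonging to $t$ is thus
$$O\Big(n|K(J_t)|+\sum_{i\in I_t}2^{|\Delta_i|}\Big).$$

For a fixed value of $\nu(t)$, the intervals $J_t\supseteq I_t$ are disjoint. By (3), their terms $|K(J_t)|$ sum to at most $2\,\mathrm{opt}(\sigma)$. Also $\sum_{i=1}^{\ell}2^{|\Delta_i|}\le\mathrm{opt}(\sigma)$, because each entry is received or output.

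There are at most $\log2\ell$ values of $\nu(t)$, so all calls together cost $O(n\log2\ell)\cdot\mathrm{opt}(\sigma)$. The conversions at absorb and emit steps add $O(n)\cdot\mathrm{opt}(\sigma)$. ∎

The data stored for $t$ can be discarded after step $t+2^{\nu(t)}$. Apart from the absorbed potentials, the architecture therefore needs space $O(2^n\log2\ell)$.

## 7 Details of the Example

This section proves Corollary 4. Recall that $2^n=m^2$. We use one fact about sampling without replacement. If a fraction $q$ of all sets of size $n/2$ has some property, then $r$ specified random separators all have it with probability at most $q^r$.

### 7.1 The Worst Order

Choose $m/2$ complementary pairs of separators, and serve the members of each pair consecutively. Each pair of rounds has $|K|=2^n$, so (3) gives $\mathrm{opt}\ge m^3/4$. Every round tree has $C(T)\le2m\cdot2^n$. This proves (a).

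### 7.2 A Random Order

For the lower bound, take $\lfloor m/r\rfloor$ disjoint intervals of $r:=\lceil\log n\rceil+2$ rounds. An interval misses a given variable with probability at most $2^{-r}\le1/(4n)$. It therefore has $U(I)=\Gamma$ with probability at least $3/4$. By (1) and (3),
$$\mathbb E\,\mathrm{opt}=\Omega(m2^n/\log n).$$

For the upper bound, cut the sweep into $\lceil m/s\rceil$ intervals of at most $s:=\lfloor\frac12\log n\rfloor$ rounds. Suppose first that the separators of one interval are drawn independently. The number of variables they miss has mean $\mu\ge\sqrt n$. Its variance is at most $\mu$, because the events that two different variables are missed are negatively correlated. By Chebyshev's inequality, fewer than $\sqrt n/2$ variables are missed with probability at most $4/\sqrt n$. Hence
$$\mathbb E\,2^{|U(I)|}=O(2^n/\sqrt n).$$
These separators are distinct with probability $1-o(1)$, so the same estimate holds without replacement.

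Build any tree on each interval, and join these trees in order. Each interval contributes $O(s2^n/\sqrt n)=O(2^n)$ to $\mathbb E\,C(T)$, and each joining node contributes at most $2^n$. So $\mathbb E\,C(T)=O(m2^n/\log n)$. Since $\log n=\Theta(\log\log m)$, this proves (b).

For (d), a fixed set of size $\lfloor n/3\rfloor$ lies in a random separator with probability
$$2^{(\frac23H(1/4)-1+o(1))n}\ge2^{-0.46n}$$
for large $n$. It lies in none of the $m$ separators with probability at most $\exp(-2^{0.04n})$. So, with probability $1-o(1)$, the family $\zeta$ contains all such sets, and then $|\zeta|\ge m^{2H(1/3)-o(1)}$.

Each interval of $r$ rounds now has $|K_\zeta(I)|\ge m^{2H(1/3)-o(1)}$ with probability at least $3/4-o(1)$. As $2H(1/3)>1.836$, (3) proves (d).

### 7.3 The Best Order

For $n/2\le j\le n$, put $q(j):=\binom{j}{n/2}\big/\binom{n}{n/2}$. Let $g$ be the largest $j$ with $q(j)\le1/m$. Stirling's formula gives
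$$\log q(\gamma n)=\big(\gamma H(1/(2\gamma))-1\big)n+O(\log n).$$
The function $\gamma H(1/(2\gamma))$ is strictly increasing and equals $1/2$ at $\gamma=1/(2p)$. Hence $m2^g=m^{\alpha+o(1)}$.

**Lower bound.** A fixed set of size $g$ contains at least $n$ of the random separators with probability at most $\binom mnq(g)^n\le1/n!$. With probability at least $1-2^n/n!$, no set of size $g$ does so. In that event any $n$ separators have a union of size greater than $g$. By (1) and (3), every order then has $\mathrm{opt}\ge\lfloor m/n\rfloor2^g$.

**Upper bound.** Choose integers $n=j_0>j_1>\dots>j_r=n/2$, with $r\le\sqrt n$ and with gaps at most $\lceil\sqrt n\rceil$. We split the separators into nested groups. A group of level $i$ is labelled by a set of size $j_i$ that contains all its members. Level 0 has a single group, labelled $\Gamma$.

Consider a group of level $i$. A random subset of its label of size $j_{i+1}$ contains a given member with probability $\rho:=q(j_{i+1})/q(j_i)$. Since $me^{-n}<1$, some $\lceil n/\rho\rceil\le2n/\rho$ such subsets contain all the members between them. Split the group among these subsets and discard the empty parts. Level $i$ then has at most
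$$\min\{m,\,(2n)^i/q(j_i)\}$$
groups, and the groups of level $r$ are single separators.

Order the separators so that every group is consecutive. Form a round tree by joining, in order, the subgroups of each group. The nodes that join groups of level $i+1$ are fewer than those groups, and each has $|U|\le j_{i+1}+\lceil\sqrt n\rceil$. Since $(2n)^r=2^{o(n)}$,
$$C(T)\le m2^{n/2}+2^{o(n)}\max_j\,2^j\min\{m,1/q(j)\}.$$

For $j\le g$, the term in the maximum is at most $m2^g$. The sequence $2^j/q(j)$ is non-increasing, because its successive ratios are $2(j+1-n/2)/(j+1)\le1$. For $j>g$, the term is therefore at most $2^{g+1}/q(g+1)<m2^{g+1}$. Thus $C(T)\le m^{\alpha+o(1)}$, and Theorem 2 completes the proof of (c). ∎

## 8 A Note on Precision

Theorem 1 assumes exact real arithmetic. The same bound holds for approximate computation on words of $O(n)$ bits, provided that the sequence of operations does not depend on the numbers. Algorithms 9 and 12 have this property, as do the architectures of [1, 2, 3] on positive potentials.

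Call an algorithm *oblivious with $b$-bit words* if:

- its values are $b$-bit words, and those present before step 1 are arbitrary functions of $\Psi_0$;
- each operation receives an entry, outputs a value, or applies an arbitrary function to at most two values;
- the operations, and the values they use, are determined by the schedule alone.

**Theorem 13.** *Let the vertex hold a single initial factor $\Psi_0$, on $\Gamma$. Suppose that an oblivious algorithm with $b$-bit words has absolute error at most $2^{-3n-1}$ in every output whenever:*

- *the entries of $\Psi_0$ are multiples of $2^{-2n}$ in $[1,3]$;*
- *all absorbed entries lie in $\{1,3\}$, and at most $n$ absorbed potentials differ from the constant 1.*

*Then its cost is at least $nB(T)/(2b)$ for every schedule tree $T$.*

The exact outputs on these inputs have $O(n)$ bits, so the hypothesis can be met with $b=O(n)$.

*Proof.* Put $\chi_S(Z):=(-1)^{|S\cap Z|}$. For $S\subseteq\Gamma$, let the numbers $\theta_S$ be independent and uniform on the multiples of $2^{-n}$ in $[0,1)$. Set
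$$\Psi_0:=2+2^{-n}\sum_S\theta_S\chi_S.$$
This is an admissible initial factor, and $\langle\Psi_0,\chi_S\rangle$ equals $\theta_S$ plus a known constant. Run the algorithm with every absorbed potential equal to 1. Let $\xi(I)$ be the tuple of the contents of the values in $R(I)$.

We claim that $\xi(I)$ determines $\theta_S$ for every $S\in K(I)$. Take an emit step $j\in I$ that witnesses $S\in K(I)$. Partition $S\setminus\Delta_j$ into $r\le n-|\Delta_j|$ nonempty sets $S_i\subseteq\Delta_i$, belonging to distinct absorb steps $i\in I$ before $j$. Then
$$\chi_S=\chi_{S\cap\Delta_j}\prod_i\big((2+\chi_{S_i})-2\big).$$

Consider the $2^r$ runs in which each of these $\Phi_i$ is either 1 or $2+\chi_{S_i}$, and all other absorbed potentials are 1. Expanding the product expresses $\langle\Psi_0,\chi_S\rangle$ as a linear combination of the correct outputs of step $j$ in these runs. The absolute values of the coefficients sum to $2^{|\Delta_j|}3^r\le3^n$. The algorithm's outputs therefore give $\theta_S$ with error less than $2^{-n-1}$, which determines it. All these runs agree before $I$, so their outputs during $I$ are functions of $\xi(I)$. This proves the claim.

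Let $h(I)$ be the Shannon entropy of $\xi(I)$. For an internal node $I$, both $\xi(I_L)$ and $\xi(I_R)$ determine every $\theta_S$ with $S\in K(I_L)\cap K(I_R)$. Their mutual information is thus at least $n|K(I_L)\cap K(I_R)|$. Since $R(I)\subseteq R(I_L)\cup R(I_R)$,
$$h(I)+n|K(I_L)\cap K(I_R)|\le h(I_L)+h(I_R).$$
Also $h(\mathrm{root})\ge n|K(\mathrm{root})|$, and $h(I)\le b|R(I)|$ for each leaf. Summing as in Section 5.4 proves the theorem. ∎

We make no claim for finite-precision algorithms whose memory accesses depend on the data.
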